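\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\diag}{diag}
\newcommand{\Js}{J_{\mathrm{seq}}}
\newcommand{\Jp}{J_{\mathrm{par}}}
\newcommand{\lmin}{\lambda_{\min}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}

\title{Sharp Sparsity Thresholds for the Stability of Sequential Coordinate Ascent Variational Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the model sizes at which the sequential coordinate ascent recursion of \citet{pati} for spike-and-slab regression is guaranteed to be locally stable at the maximizer of the evidence lower bound. Under a Gaussian design with $p=O(n)$, no condition on signal strengths is needed. Stability holds when the sum of the inclusion probabilities is below order $n/(\log^2 n\,\log\log n)$, and again when it is above order $n/\log^{1/3}n$. Both orders are sharp: when $p/n$ has a limit in $(0,1)$, at every order in between there is an open set of responses for which the maximizer is unstable. The parallel algorithm is unstable at all sizes beyond $(3-2\sqrt2+o(1))n$, and this constant is also sharp.
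\end{abstract}

\noindent\textbf{Keywords:} Gauss--Seidel; Jacobi; local stability; sparsity; spike-and-slab; variational inference

\section{Introduction}

Mean-field variational inference replaces posterior sampling by maximization of the evidence lower bound (ELBO), usually through coordinate ascent variational inference (CAVI) \citep{blei}. In sparse linear regression the method is widely used \citep{cs,huang}, and the ELBO maximizer has good frequentist properties \citep{ray}. An algorithm can inherit these properties only if the maximizer attracts nearby iterates. General convergence results cover log-concave targets \citep{arnese,lavenant} and weakly interacting blocks \citep{bpy,caprio}. Spike-and-slab posteriors are not log-concave. The multi-block weak-interaction conditions imply convergence of the parallel scheme, so they do not apply where that scheme is unstable.

The closest work is that of \citet{pati}, who writes sequential and parallel CAVI for this model as fixed-point iterations and compares their Jacobians for $p\le n$. The main result there, Theorem 2, asserts local stability of the sequential map under a contraction assumption on the fixed point. The assumption is designed for fitted coefficients that are all either below a small multiple of $n^{-1/2}$ or above a large multiple of $(\log n/n)^{1/2}$. Two questions are left open: what happens for signals of intermediate strength, and how sparsity affects stability.

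In this article we answer both questions for the ELBO maximizer, uniformly in the response. Let $\hat s$ be the sum of its inclusion probabilities. For a Gaussian design with $p=O(n)$, we show that the contraction assumption can be dropped unless
\[
\frac{n}{\log^2 n\,\log\log n}\ \lesssim\ \hat s\ \lesssim\ \frac{n}{\log^{1/3}n}.
\]
We also construct responses with an unstable maximizer at every order in this window. The effect of sparsity is therefore not monotone. Sparse fits are stable because their coordinates interact weakly. Dense fits are stable because optimality itself drives the inclusion probabilities towards zero or one, whatever the true coefficients are. Along the way we show that the numerical condition in the theorem of \citet{pati} needs a correction, and we recover the corrected statement.

Two of our ingredients have classical origins. The linear algebra is the Householder--John argument for matrix splittings \citep{stein,ortega}. The repulsion of the inclusion probabilities from $1/2$ comes from an analogue of the Onsager reaction term \citep{tap}, and resembles the depletion of small local fields in spin glass ground states \citep{palmer}. \citet{huang} separate the variational log-odds of a different algorithm under a minimum signal condition, whereas our separation holds for every response.

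\section{Coordinate ascent variational inference in spike-and-slab regression}

We observe
\begin{equation}\label{eq:model}
Y=X\beta+\epsilon,\qquad \epsilon\sim\mathcal N_n(0,I),
\end{equation}
with the known noise variance scaled to one. The coefficients have independent priors $(1-\pi)\delta_0+\pi\mathcal N(0,\tau^{-1})$. With $X_j$ the $j$th column of $X$, put
\[
a_j=\|X_j\|^2+\tau,\qquad D=\diag(a_j),\qquad U=(u_1,\dots,u_p)=XD^{-1/2},\qquad h=U^\T Y,
\]
and $\ell_j=\frac12\log(a_j/\tau)-\logit\pi$. The matrix $M=U^\T U+\tau D^{-1}$ is positive definite with unit diagonal. Write $A=M-I=L+L^\T$ with $L$ strictly lower triangular. Norms are Euclidean or operator norms, $\rho$ is the spectral radius, and $D_v=\diag(v)$.

The variational factors are $q_j=(1-\alpha_j)\delta_0+\alpha_j\mathcal N(\mu_j,a_j^{-1})$. We use the standardized variables $x_j=a_j^{1/2}\mu_j$ and $m_j=\alpha_jx_j$. Up to a constant, the negative ELBO is
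\begin{equation}\label{eq:F}
F(m,\alpha)=\tfrac12m^\T(A+D_\alpha^{-1})m-h^\T m+\sum_j\{\ell_j\alpha_j+\mathcal E(\alpha_j)\},
\end{equation}
where $\mathcal E(t)=t\log t+(1-t)\log(1-t)$. It is convex in $\alpha$, with minimizer determined by
\begin{equation}\label{eq:alpha}
\logit\alpha_j=x_j^2/2-\ell_j .
\end{equation}
From now on \eqref{eq:alpha} defines $\alpha_j$, and hence $m_j$, as a function of $x_j$. Set
\[
b_j=x_j^2(1-\alpha_j),\qquad \chi_j=\alpha_jb_j=x_j\frac{d\alpha_j}{dx_j},\qquad w_j=\alpha_j+\chi_j=\frac{dm_j}{dx_j},\qquad W=D_w .
\]
The function $\phi_j(x_j)=\log(1+e^{x_j^2/2-\ell_j})$ has $\phi_j'=m_j$ and $\phi_j''=w_j>0$. Let $\phi_j^*$ be its convex conjugate and $\psi_j(t)=\phi_j^*(t)-t^2/2$. Substitution of \eqref{eq:alpha} gives
\begin{align}
\psi_j(t)&=\min_{0<r<1}\bigl\{\tfrac12(r^{-1}-1)t^2+\ell_jr+\mathcal E(r)\bigr\},\label{eq:psi}\\
\Phi(m)&:=\min_\alpha F(m,\alpha)=\tfrac12m^\T Mm-h^\T m+\sum_j\psi_j(m_j).\nonumber
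\end{align}
Thus $\nabla\Phi=x+Am-h$ and $\nabla^2\Phi=A+W^{-1}$. The $\psi_j$ are bounded, so $\Phi$ has a global minimizer. We call any such minimizer a \emph{variational optimum}, and call $\hat s=\sum_j\alpha_j$ its \emph{size}.

\subsection{Sequential coordinate ascent}

The sequential recursion of \citet{pati} sweeps through the means and then updates the inclusion probabilities by \eqref{eq:alpha}:
\begin{equation}\label{eq:seq}
x^{(t+1)}=h-LD_{\alpha^{(t)}}x^{(t+1)}-L^\T D_{\alpha^{(t)}}x^{(t)} .
\end{equation}
Its fixed points are the stationary points of $\Phi$. Differentiating at a fixed point shows that the Jacobian satisfies $(I+LD_\alpha)\Js=-LD_\chi-L^\T W$. Therefore
\begin{equation}\label{eq:J}
W^{1/2}\Js W^{-1/2}=I-P^{-1}H,\qquad H=I+W^{1/2}AW^{1/2},\qquad P=I+W^{1/2}LD_\alpha W^{-1/2}.
\end{equation}
Here $H$ is congruent to $\nabla^2\Phi$, and $\det P=1$. The fixed point attracts nearby iterates at a linear rate if $\rho(\Js)<1$, and is unstable if $\rho(\Js)>1$.

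\subsection{Parallel coordinate ascent}

The parallel recursion $x^{(t+1)}=h-Am^{(t)}$ has the same fixed points. Its Jacobian is $\Jp=-AW$, so $\rho(\Jp)=\|W^{1/2}AW^{1/2}\|$.

\section{A two-covariate example}\label{sec:ex}

With $B=\diag(b_j)$, Assumption 1 of \citet{pati} asks that
\begin{equation}\label{eq:pati}
BM^2B\preceq\delta M,\qquad B^2\preceq\delta(D_\alpha^{-1}-I),\qquad 0<\delta<1/2,
\end{equation}
and that $\delta\|L\|^2<\lmin(M+D_\alpha^{-1})$. Since $(M^2)_{jj}\ge1$, the first inequality forces $b_j^2\le\delta$. The assumption therefore fails as soon as one variable has $\alpha_j\le1/2$ and $|x_j|\ge\sqrt2$.

As printed, the assumption also does not imply stability. Take $p=2$, $\tau=1$, $\pi=1/2$, $\|X_1\|^2=\|X_2\|^2=99$ and $X_1^\T X_2=98.5$, so that $A_{12}=0.985$ and $\ell_j=\log10$. Choose $Y$ so that $x_1=x_2=\sqrt{18}$ is a fixed point. Then
\[
\alpha_j^{-1}-1=10e^{-9}=0.001234\ldots,\qquad b_j=0.02218\ldots,\qquad w_j=1.0209\ldots.
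\]
All the conditions hold with $\delta=0.45$. However, $\det(I-\Js)=1-(0.985\,w_1)^2<0$, so $\Js$ has an eigenvalue above one. The last step of the argument in \citet{pati} calls for the stronger restriction
\begin{equation}\label{eq:repair}
\delta+2\bigl\{\delta\|L\|^2/\lmin(A+D_\alpha^{-1})\bigr\}^{1/2}\le1 .
\end{equation}
We show below that stability does hold under \eqref{eq:pati} and \eqref{eq:repair}.

\section{Local asymptotic stability analysis}

We start with two results that hold for every design and all $n$ and $p$. At a fixed point, define
\[
K=P+P^\T-H=I-N-N^\T,\qquad N=W^{1/2}LD_\chi W^{-1/2},
\]
and
\[
\eta=\|W^{1/2}LD_\chi^{1/2}\|+\|W^{1/2}L^\T D_\chi^{1/2}\| .
\]

\begin{theorem}\label{thm:crit}
The following statements hold at every fixed point of \eqref{eq:seq}.
\begin{enumerate}
\item[(i)] Suppose $K\succ0$. Then $\rho(\Js)<1$ if and only if $H\succ0$, and in that case
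\[
\rho(\Js)^2\le1-\lmin(K)\lmin(H)/\|P\|^2 .
\]
\item[(ii)] We have $\lmin(K)\ge1-2\eta$, $\lmin(H)\ge\lmin(M)-2\eta$ and $\|P\|\le1+\|L\|+\eta$.
\item[(iii)] The matrix $H$ is nonsingular, unless $Y$ lies in a Lebesgue null set determined by $(X,\pi,\tau)$.
\item[(iv)] Conditions \eqref{eq:pati} and \eqref{eq:repair} imply $K\succ0$ and $H\succ0$.
\end{enumerate}
\end{theorem}

The difficulty with intermediate signals is that $\chi_j=\ell_j/2$ when $\alpha_j=1/2$, and $\ell_j$ grows like $\log n$. The next theorem shows that an optimum avoids such values whenever covariate $j$ is sufficiently correlated with the fitted model.

\begin{theorem}\label{thm:gap}
For every $X$ and $Y$, every variational optimum satisfies
\[
|\logit\alpha_j|\ \ge\ \frac{\ell_jv_j}{2\|M\|}-1,\qquad v_j:=\sum_{l}\alpha_lA_{jl}^2,\qquad j=1,\dots,p .
\]
\end{theorem}

The remaining results concern Gaussian designs.

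\begin{assumption}\label{ass}
The entries of $X$ are independent $\mathcal N(0,1)$ variables, $p\le\gamma n$ and $n^{-\nu}\le\pi\le1/2$. The numbers $\gamma,\nu,\tau>0$ are fixed.
\end{assumption}

``With high probability'' means with probability tending to one as $n\to\infty$. Constants never depend on $n$, $X$ or $Y$, and $c,C>0$ may change between occurrences. Put
\[
\ell=\tfrac12\log(n/\tau)-\logit\pi\asymp\log n,\qquad s_-=\frac{n}{\ell^2\log\ell},\qquad s_+=\frac{n}{\ell^{1/3}} .
\]
Our main result is the following.

\begin{theorem}\label{thm:main}
Under Assumption \ref{ass} there are constants $c_0,C_0>0$ such that, with high probability, $X$ has the following properties.
\begin{enumerate}
\item[(i)] For Lebesgue almost every $Y\in\mathbb R^n$, every variational optimum with
\begin{equation}\label{eq:window}
\hat s\le c_0s_-\qquad\text{or}\qquad \hat s\ge C_0s_+
\end{equation}
satisfies $\rho(\Js)<1$.
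\item[(ii)] If $\gamma<1$, then for every $Y\in\mathbb R^n$, every variational optimum obeying \eqref{eq:window} satisfies $\rho(\Js)\le1-c_0$.
\end{enumerate}
\end{theorem}

Part (i) allows $p>n$, and its exceptional responses have probability zero under \eqref{eq:model} for every $\beta$. Part (ii) gives a rate that does not depend on the dimension. Up to constants, no part of the excluded window can be removed.

\begin{theorem}\label{thm:sharp}
Let Assumption \ref{ass} hold with $\gamma<1$ and $\liminf p/n>0$, and let $s_n\in[s_-,s_+]$ be deterministic. With high probability there is a nonempty open set of responses for which every variational optimum has $cs_n\le\hat s\le Cs_n$ and a Jacobian $\Js$ with a real eigenvalue below $-1$.
\end{theorem}

Condition \eqref{eq:window} can be checked from the fit. It can also be deduced from the true coefficients.

\begin{corollary}\label{cor}
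Let Assumption \ref{ass} hold with $\gamma<1$, and let $Y$ follow \eqref{eq:model} with $\epsilon$ independent of $X$ and a deterministic $\beta$ satisfying $\|\beta\|_\infty\le\sqrt n$. There are constants $c_1,C_1>0$ such that, with high probability, every variational optimum has $\rho(\Js)\le1-c_0$ in either of the following cases:
\begin{enumerate}
\item[(a)] $\beta$ has at most $c_1s_-$ nonzero entries;
\item[(b)] for some $s\ge C_1s_+$, at least $s$ entries satisfy $\beta_j^2\ge C_1\ell/s$.
\end{enumerate}
\end{corollary}

\begin{remark}[Intermediate signals]
In case (a), all the nonzero coefficients may lie at the selection threshold. By case (b), it is enough that a fixed fraction of $n$ coefficients, however small, exceed a suitable multiple of $(\log n/n)^{1/2}$. All the others may then be of intermediate strength.
\end{remark}

\begin{remark}[Timing of the update of $\alpha$]
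\citet{cs} refresh $\alpha_j$ immediately after $\mu_j$. For that variant \eqref{eq:J} holds with $P=I+W^{1/2}LW^{1/2}$, so $K=I$, and Theorem \ref{thm:crit}(i) becomes the classical Ostrowski--Reich theorem. By part (iii), it is stable at every local maximizer of the ELBO, for every design and almost every response. The instability in Theorem \ref{thm:sharp} is thus caused by holding $\alpha$ fixed during the sweep in \eqref{eq:seq}.
\end{remark}

For the parallel scheme, \citet[Theorem 3 and Remark 2]{pati} states instability when all inclusion probabilities are near one and $p/n$ exceeds roughly $1/4$. We obtain the sharp threshold in terms of the size of the fit.

\begin{theorem}\label{thm:par}
Let Assumption \ref{ass} hold, and fix $\sigma\in(0,1)$ and $\varepsilon>0$. With high probability, for every $Y$, every variational optimum with $\hat s\ge\sigma n$ satisfies
\[
\rho(\Jp)\ge\sigma+2\sqrt\sigma-\varepsilon .
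\]
If $\gamma<1$ and $\liminf p/n>\sigma$, then with high probability some response has an optimum with $\hat s\ge\sigma n$ and $\rho(\Jp)\le\sigma+2\sqrt\sigma+\varepsilon$.
\end{theorem}

\begin{remark}
We have $\sigma+2\sqrt\sigma>1$ exactly when $\sigma>3-2\sqrt2\approx0.172$. For such $\sigma$ and $\gamma<1$, with high probability every optimum of size at least $\sigma n$ is stable for the sequential scheme and unstable for the parallel one, whatever the response.
\end{remark}

\section{Discussion}

For Gaussian designs with $p$ a fixed fraction of $n$, Theorems \ref{thm:main} and \ref{thm:sharp} identify the orders of model size at which the sequential recursion is always stable at the optimum. The guarantees are local, and do not say that the optimum is reached from an arbitrary start. The responses in Theorem \ref{thm:sharp} are chosen after seeing $X$. We do not know whether instability can have non-vanishing probability under \eqref{eq:model} when $\beta$ is independent of $X$. The form of the window when $p/n\to\infty$ also remains open.

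\appendix

\section{Proof of Theorem \ref{thm:crit}}

(i) Put $G=P^{-1}H$ and $J=I-G$, which is similar to $\Js$. Since $H=PG=G^\T P^\T$,
\begin{equation}\label{eq:stein}
H-J^\T HJ=G^\T H+HG-G^\T HG=G^\T KG .
\end{equation}
If $\rho(J)<1$, then $G$ is invertible and $H=\sum_{t\ge0}(J^\T)^tG^\T KGJ^t\succ0$. Conversely, let $H\succ0$ and $Jy=\lambda y$ with $0\ne y\in\mathbb C^p$. By \eqref{eq:stein},
\[
(1-|\lambda|^2)\,y^*Hy\ge\frac{\lmin(K)}{\|P\|^2}\|Hy\|^2\ge\frac{\lmin(K)\lmin(H)}{\|P\|^2}\,y^*Hy .
\]

(ii) Since $\chi_j\le w_j$, we have $\|N\|\le\eta$, which gives the bound on $K$. Let $E=W^{1/2}-D_\alpha^{1/2}$, so that $0\preceq E\preceq D_\chi^{1/2}$. Then
\[
H=\bigl(I-D_\alpha+D_\alpha^{1/2}MD_\alpha^{1/2}\bigr)+W^{1/2}AE+EAD_\alpha^{1/2}.
\]
The bracket is at least $\lmin(M)I$, because $\lmin(M)\le1$. Each of the other two terms has norm at most $\eta$. Finally,
\[
\|P-I\|\le\|W^{1/2}LD_\alpha^{1/2}\|\le\|L\|+\|ELD_\alpha^{1/2}\|\le\|L\|+\eta .
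\]

(iii) Let $g_j(t)=(\phi_j^*)'(t)-\|u_j\|^2t$. With $r=Y-Um$, stationarity means $g_j(m_j)=u_j^\T r$ for all $j$, and $\nabla^2\Phi=U^\T U+\diag\{g_j'(m_j)\}$. The function $g_j'$ is real analytic and tends to $\tau/a_j>0$ at infinity. Hence $\mathbb R$ splits into finitely many pieces, each either a zero of $g_j'$ or an open interval on which $g_j$ has a smooth inverse. Fix one piece for each $j$. For stationary points in these pieces, $m$ is a function of $r$, and so is $Y=r+Um(r)$.

Suppose the $j$th piece is a point. Then $u_j\ne0$, since otherwise $g_j'=1/w_j>0$. So $r$ ranges over a relatively open subset of a proper affine subspace, and its smooth image is null.

If all the pieces are intervals, the map $r\mapsto Y$ is smooth on an open set, with derivative $I+U\diag(1/g_j')U^\T$. This matrix is singular exactly when $\nabla^2\Phi$ is. The corresponding $Y$ form a null set by Sard's theorem.

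(iv) Put $\lambda_0=\lmin(A+D_\alpha^{-1})\le1/\max_j\alpha_j$ and $o_j=\alpha_j^{-1}-1$. The two conditions give
\[
b_j^2\le\delta\min(1,o_j),\qquad 4\delta\|L\|^2\le(1-\delta)^2\lambda_0 .
\]
Thus $w_j\le(1+\sqrt\delta)/\lambda_0$ and $\chi_j^2/w_j\le\alpha_jb_j^2\le\delta/2$. It follows that $\|N\|^2\le(1+\sqrt\delta)/8<1/4$, so $K\succ0$.

Next, $\lambda_0\ge\delta$. This follows from the last display if $2\|L\|\ge1-\delta$, and from $\lambda_0\ge1-2\|L\|$ otherwise. We claim that, with $t=1/(2+2\delta)$,
\[
w_j^{-1}-1=\frac{o_j-b_j}{1+b_j}\ge t(o_j-\delta).
\]
The fraction decreases in $b_j$. For $o_j\le1$, its value at $b_j=(\delta o_j)^{1/2}$ is
\[
\frac{o_j-\delta}{1+\delta+\sqrt\delta\,(o_j^{1/2}+o_j^{-1/2})}.
\]
The denominator decreases on $(0,1]$ and equals $1/t$ at $o_j=\delta$, which proves the claim there. For $o_j\ge1$, the value at $b_j=\sqrt\delta$ is affine in $o_j$ with slope $1/(1+\sqrt\delta)>t$, so the claim persists. Therefore
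\[
A+W^{-1}\succeq(1-t)M+t(A+D_\alpha^{-1}-\delta I)\succ0 ,
\]
and $H\succ0$. \qed

\section{Proof of Theorem \ref{thm:gap}}

We may assume $\ell_j>0$. Let $G$ be $A+D_\alpha^{-1}$ with row and column $j$ deleted, and put
\[
r=A_{j,-j}G^{-1}A_{-j,j},\qquad g=h_j-A_{j,-j}G^{-1}h_{-j}.
\]
The matrix $A+D_\alpha^{-1}$ remains positive definite when $\alpha_j$ is replaced by one, so $r<1$. Since $\|M\|\ge1$, we have $A+D_\alpha^{-1}\preceq\|M\|D_\alpha^{-1}$, and so $r\ge v_j/\|M\|$.

Replace $\alpha_j$ by $t\in(0,1)$ in \eqref{eq:F}, keep the other inclusion probabilities, and minimize over $m$. The minimizer has $j$th entry $gt/(1-rt)$. Up to a constant, the minimum is
\[
f(t)=-\frac{g^2t}{2(1-rt)}+\ell_jt+\mathcal E(t).
\]
At a variational optimum, $f$ is minimized by $t=\alpha_j$, and $x_j=g/(1-r\alpha_j)$. Write $z=\logit\alpha_j=x_j^2/2-\ell_j$. As $\mathcal E(1-\alpha_j)=\mathcal E(\alpha_j)$,
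\[
0\le f(1-\alpha_j)-f(\alpha_j)=|1-2\alpha_j|\,|z|-\frac{rx_j^2(1-2\alpha_j)^2}{2\{1-r(1-\alpha_j)\}} .
\]
If $z\ne0$, then $|1-2\alpha_j|=\tanh(|z|/2)$ gives
\[
rx_j^2/2\le|z|\coth(|z|/2)\le|z|+2 .
\]
If $z=0$, the same bound follows from $0\le f''(1/2)=4-rx_j^2/(1-r/2)$. Hence $r(\ell_j+z)\le|z|+2$, and so $r\ell_j\le2|z|+2$. \qed

\section{Proof of Theorem \ref{thm:main}}

We work on the event of Lemma \ref{lem:design}, and use its notation $\kappa$ and $\Delta_k$ here and below. Let $\eta_0=\kappa/4$ if $\gamma<1$, and $\eta_0=1/4$ otherwise. It suffices to show that \eqref{eq:window} implies $\eta\le\eta_0$. Indeed, Theorem \ref{thm:crit}(ii) then gives $K\succeq I/2$. At an optimum $H\succeq0$, so parts (i) and (iii) of that theorem prove the first assertion. If $\gamma<1$, then also $H\succeq\kappa I/2$ and $\|P\|\le C$, which proves the second after decreasing $c_0$.

\medskip\noindent\emph{Sparse fits.} Let $\hat s\le k:=\lceil c_0s_-\rceil$. For any vector $g$ and unit vector $y$,
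\[
g^\T D_\alpha^{1/2}y\le\Bigl(\sum_j\alpha_jg_j^2\Bigr)^{1/2}\le\max_{|S|\le k}\|g_S\| .
\]
Applying this on each side of $L$ gives $\|D_\alpha^{1/2}LD_\alpha^{1/2}\|\le\max_{|S|,|T|\le k}\|L_{ST}\|\le C\Delta_k$. By Lemma \ref{lem:scalar}, $\chi_j\le w_j\le3\ell\alpha_j$, so $\eta\le C\ell\Delta_k$. Since $\ell^2\Delta_k^2\to2c_0$, a small enough $c_0$ gives $\eta\le\eta_0$.

\medskip\noindent\emph{Dense fits.} Let $\sigma=\hat s/n\ge C_0\ell^{-1/3}$ with $C_0\ge1$. Apply the first count in Lemma \ref{lem:design}(d) with $t=\sigma/(2C_2)$, and the second with $t^2=\sigma/(2C_2)$. In each case, the indices that are not counted carry inclusion probabilities summing to at least $\sigma n/2$. Hence
\begin{equation}\label{eq:v}
v_j\ge c\sigma^3\quad\text{for all }j,\qquad v_j+v_{j'}\ge c\sigma^2\quad\text{for all }j\ne j' .
\end{equation}
Theorem \ref{thm:gap} and Lemma \ref{lem:scalar} give $\chi_j\le C\ell e^{-c\ell v_j}$. Let $i$ minimize $v_i$. By \eqref{eq:v}, $\ell v_i\ge cC_0^3$, and for every $j\ne i$,
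\[
\chi_j\le\varepsilon_n:=C\ell\exp(-c\ell^{1/3}).
\]

Consider either of the two matrices in the definition of $\eta$. With column $i$ removed, its norm is at most $(\max_jw_j)^{1/2}\|L\|\varepsilon_n^{1/2}\le C(\ell\varepsilon_n)^{1/2}=o(1)$. The squared norm of column $i$ is at most
\[
\chi_i\sum_{l\ne i}w_lA_{il}^2\le\chi_i\bigl(v_i+\varepsilon_n\|A\|^2\bigr)\le C\ell v_ie^{-c\ell v_i}+o(1).
\]
Since $\ell v_i\ge cC_0^3$, a large enough $C_0$ gives $\eta\le\eta_0$. All these bounds are uniform in $Y$. \qed

\section{Proof of Theorem \ref{thm:sharp}}

We shall choose disjoint sets $T$ and $S$ satisfying condition \eqref{eq:real} of Lemma \ref{lem:real}, with $|T|\le Cs_n$ and $|S|\asymp s_n$. Let $O$ be the complement of $T\cup S$. For large $R$, that lemma provides a response whose unique optimum has $w_j$ equal to its maximal value $\bar w_j=\ell/2+O(1)$ on $T$, $x_j=R$ on $S$, and $x_j=0$ on $O$. Since $pe^{-\ell}=O(\sqrt n)$, its size is of order $s_n$.

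Put $\widetilde L=W^{1/2}LW^{1/2}$ and $\theta_j=\alpha_j/w_j$. By \eqref{eq:J},
\[
\det(I+\Js)=\det Z,\qquad Z:=2P-H=I+\widetilde L(2D_\theta-I)-\widetilde L^\T .
\]
A negative determinant implies a real eigenvalue below $-1$. By continuity it suffices to prove $\det Z<0$ in the limit $R\to\infty$, in which
\[
\theta_j=O(1/\ell)\ \text{on }T,\qquad w_j=\theta_j=1\ \text{on }S,\qquad w_j\le e^{-\ell_j},\ \theta_j=1\ \text{on }O .
\]
The conclusion then extends to a neighbourhood of the response. Indeed, optima for nearby responses stay bounded, and so converge to the unique optimum.

\medskip\noindent\emph{Case 1: $s_n>4n/(\ell\log\ell)$.} We take $T=\{1\}$. Let $\sigma=\min(s_n/n,\,c_2\ell^{-1/3})$ for a small constant $c_2$, and let $\xi=(\sigma\ell)^{-1/2}$. Then $\xi^2\le\frac14\log\ell$.

Put $f=X_1/\|X_1\|$ and scan $l=2,\dots,p$. Let $y_l=\sum_iA_{i1}u_i$, summed over the indices accepted before $l$, and let $y_l^\perp$ be its component orthogonal to $f$. Let $f_l$ be the direction of $y_l^\perp$, or a unit vector orthogonal to $f$ and determined by $X_1$ if $y_l^\perp=0$. Accept $l$ if
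\[
f^\T X_l\in[\xi,2\xi]\qquad\text{and}\qquad f_l^\T X_l\ge1 .
\]
Acceptances are independent, with a common probability $q\ge c\xi e^{-2\xi^2}$. Thus $q/\sigma\ge c\ell\xi^3e^{-2\xi^2}$. This is at least $cc_2^{-3/2}$ if $\xi\le1$, and at least $c\sqrt\ell$ otherwise. For small $c_2$ there are therefore at least $3\sigma n$ acceptances with high probability.

On the event of Lemma \ref{lem:design}, each accepted $l$ has $A_{l1}>0$ and
\[
\frac{1-o(1)}{2\sigma n}\le\bar w_1A_{l1}^2\le\frac{2+o(1)}{\sigma n}.
\]
Let $S$ be the shortest initial segment of accepted indices for which $\zeta=A_{S1}$ satisfies $\bar w_1\|\zeta\|^2\ge1+\sigma^{3/4}$. Then $s=|S|\asymp\sigma n$ and
\begin{equation}\label{eq:tune}
1+\sigma^{3/4}\le\bar w_1\|\zeta\|^2\le1+2\sigma^{3/4},\qquad \Delta_{s+1}^2+\ell^{-1}=o(\sigma^{3/4}).
\end{equation}

Let $l$ be the $r$th element of $S$. Both $f^\T X_l$ and $f^\T y_l$ are nonnegative, so $X_l^\T y_l\ge\|y_l^\perp\|$. The vector $y_l^\perp$ differs from $y_l$ by a multiple of $u_1$, so $U^\T U\succeq\kappa I$ gives $\|y_l^\perp\|^2\ge c(r-1)\xi^2/n$. Consequently,
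\[
\zeta^\T A_{SS}\zeta=2\sum_{l\in S}A_{l1}u_l^\T y_l\ge c\xi^2(s/n)^{3/2}\ge c\sqrt\sigma\,\|\zeta\|^2 .
\]
The identity $M_{SS}^{-1}=I-A_{SS}+A_{SS}M_{SS}^{-1}A_{SS}$ and \eqref{eq:tune} now give
\[
\bar w_1^{-1}-\zeta^\T M_{SS}^{-1}\zeta\ge\bar w_1^{-1}\bigl\{1-(1+2\sigma^{3/4})(1-c\sqrt\sigma+C\Delta_s^2)\bigr\}\ge c\sqrt\sigma/\ell .
\]
The right side of \eqref{eq:real} is $O(n^{-1/4})+o(\sigma^{3/4}/\ell)$, so \eqref{eq:real} holds.

Let $\tilde\zeta$ be the first column of $\widetilde L$ without its first entry. Then
\[
Z=\begin{pmatrix}1&-\tilde\zeta^\T\\-(1-2\theta_1)\tilde\zeta&I+\Omega\end{pmatrix},
\]
where $\Omega$ is skew-symmetric and $\|\Omega\|\le C(\Delta_s+e^{-\ell/2})$. Skew-symmetry implies $\det(I+\Omega)>0$ and
\[
\tilde\zeta^\T(I+\Omega)^{-1}\tilde\zeta=\|(I+\Omega)^{-1}\tilde\zeta\|^2\ge\frac{\|\tilde\zeta\|^2}{1+\|\Omega\|^2}\ge\frac{1+\sigma^{3/4}}{1+o(\sigma^{3/4})}.
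\]
Since $\theta_1=o(\sigma^{3/4})$, the Schur complement $1-(1-2\theta_1)\tilde\zeta^\T(I+\Omega)^{-1}\tilde\zeta$ is negative. Hence $\det Z<0$.

\medskip\noindent\emph{Case 2: $s_n\le4n/(\ell\log\ell)$.} Let $\xi=(\log\ell)^{1/2}$, and let $\bar\xi$ be the mean of a standard normal variable conditioned to lie in $[\xi,\xi+1]$. Put $k=\lceil4n/(\ell\bar\xi)^2\rceil\le5s_-$.

Extend the columns of $X$ to an infinite independent Gaussian sequence. Set $V_1=X_1$. For $r=2,\dots,k$, let $f_r$ be the direction of $V_1+\dots+V_{r-1}$, and let $V_r$ be the next column whose inner product with $f_r$ lies in $[\xi,\xi+1]$. Each trial succeeds with the same probability, which is at least $1/\ell$ for large $n$. Since $k=o(p/\ell)$, with high probability the set $T$ of selected indices lies in $\{1,\dots,p\}$.

We claim that, with high probability and in operator norm,
\begin{equation}\label{eq:Q}
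(\ell/2)A_{TT}=Q+o(1),\qquad Q_{ir}=\bigl[k\{\max(i,r,2)-1\}\bigr]^{-1/2}.
\end{equation}
For a unit vector $v\in\mathbb R^k$, put $y_r=\sum_{i<r}v_iV_i$. By Lemma \ref{lem:design}, the Gram matrix of the $V_r/\sqrt n$ is $I+o(1)$. Hence, uniformly in $v$ and $r\ge2$,
\begin{equation}\label{eq:drift}
\|y_r\|^2\le2n,\qquad f_r^\T y_r=\sqrt n\Bigl\{(r-1)^{-1/2}\sum_{i<r}v_i+o(1)\Bigr\}.
\end{equation}
Given $V_1,\dots,V_{r-1}$, the vector $V_r-\bar\xi f_r$ is centred. It is standard Gaussian orthogonally to $f_r$, and its independent component along $f_r$ lies in an interval of length one. Its moment generating function at $y$ is therefore at most $e^{\|y\|^2/2}$. For $\Sigma(v)=\sum_{r\ge2}v_r(V_r-\bar\xi f_r)^\T y_r$, the exponential supermartingale bound gives
\[
\mathbb P\bigl\{|\Sigma(v)|>t\sqrt{nk},\ \max_r\|y_r\|^2\le2n\bigr\}\le2e^{-t^2k/4}.
\]
As $\Sigma$ is a quadratic form, a $1/4$-net of size $9^k$ yields $\sup_v|\Sigma(v)|\le C\sqrt{nk}$ with high probability. Combining this with \eqref{eq:drift} and $\bar\xi\to\infty$, we obtain, uniformly in $v$,
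\[
\frac1n\sum_{i\ne r}v_iv_rV_i^\T V_r=\frac2n\Sigma(v)+\frac{2\bar\xi}{n}\sum_{r\ge2}v_rf_r^\T y_r=\bar\xi\sqrt{k/n}\,\{v^\T Qv+o(1)\}.
\]
The entries of $Q$ are a positive nonincreasing function of $\max(i,r)$. So $Q$ is a nonnegative combination of leading all-ones blocks, and $Q\succeq0$. Also $\operatorname{tr}Q\to2$. Since $(\ell/2)\bar\xi\sqrt{k/n}\to1$ and $a_j/n\to1$ uniformly, \eqref{eq:Q} follows.

Moreover, $k^{-1}\sum_{i,r}Q_{ir}\to4/3$. The top eigenvalue of $Q$ is thus at least $4/3-o(1)$, and by the trace all the others lie in $[0,2/3+o(1)]$. Therefore
\begin{equation}\label{eq:IQ}
\det(I-Q)<0,\qquad\|(I-Q)^{-1}\|\le3+o(1).
\end{equation}

Let $S$ be any $s=\lfloor c_3s_n\rfloor$ indices outside $T$, where $c_3$ is a small constant. For large $n$ we have $\ell\Delta_{k+s}^2\le6c_3$ and $\ell\Delta_k\le C$. By \eqref{eq:Q} and $Q\succeq0$, the left side of \eqref{eq:real} is at least $\{2-Cc_3-o(1)\}/\ell$. The right side is $O(\ell^{-2})$, so \eqref{eq:real} holds for small $c_3$.

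Since $\|\widetilde L_{TT}\|\le C\ell\Delta_k\le C$ and $\theta_j=O(1/\ell)$ on $T$, we have $Z_{TT}=I-Q+o(1)$. The $ST$ and $TS$ blocks of $Z$ have norm at most $C\sqrt\ell\,\Delta_{k+s}\le C\sqrt{c_3}$. All other blocks of $Z-I$ are $o(1)$. For small $c_3$, then, $Z$ is within $1/4$ of the block diagonal matrix with blocks $I-Q$ and $I$. By \eqref{eq:IQ}, the segment joining these two matrices contains no singular matrix, and so $\det Z<0$. \qed

\section{Proof of Corollary \ref{cor}}

We verify \eqref{eq:window} on the event of Lemma \ref{lem:design}. Put $m^0=D^{1/2}\beta$, $d=m-m^0$ and $g=h-Mm^0=U^\T\epsilon-\tau D^{-1/2}\beta$. Given $X$, each $g_j$ is Gaussian with bounded mean and variance at most one.

(a) The inequality $F(m,\alpha)\le\Phi(m^0)$ and Lemma \ref{lem:scalar} give
\[
\sum_j\bigl\{\tfrac\kappa2d_j^2-g_jd_j+\tfrac12(\alpha_j^{-1}-1)m_j^2\bigr\}+\sum_j\{\ell_j\alpha_j+\mathcal E(\alpha_j)\}\le\sum_{j:\beta_j\ne0}\ell_j .
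\]
The $j$th term of the first sum is at least $-g_j^2/(2\kappa)$, and at least $-\alpha_jg_j^2/(2\kappa)$ if $\beta_j=0$. Let $t_j=\{g_j^2/(2\kappa)-\ell_j/4\}_+$. Using $\mathcal E(\alpha_j)+\ell_j\alpha_j/4\ge-e^{-\ell_j/4}$, we obtain
\[
\tfrac12\sum_j\ell_j\alpha_j\le\tfrac54\sum_{j:\beta_j\ne0}\ell_j+\sum_j(t_j+e^{-\ell_j/4}).
\]
The last sum has conditional mean $O(n^{1-c})$. So $\hat s\le3c_1s_-+o(s_-)$ with high probability, and we take $c_1=c_0/4$.

(b) Stationarity gives $Md=g-(x-m)$. By Lemma \ref{lem:scalar}, $\|d\|^2\le Cn\ell$ with high probability. The $s$ specified entries have $(m_j^0)^2\ge C_1n\ell/(2s)$. For large $C_1$, at least half of them therefore have $|m_j|\ge|m_j^0|/2$. Since $s\le n$, these satisfy $x_j^2\ge m_j^2\ge C_1\ell/8\ge2\ell_j$, and so $\alpha_j\ge1/2$. Thus $\hat s\ge s/4\ge C_0s_+$ for large $C_1$. \qed

\section{Proof of Theorem \ref{thm:par}}

By \eqref{eq:v} and Theorem \ref{thm:gap}, $\min_j|\logit\alpha_j|\to\infty$ uniformly over the optima in question. Fix $\sigma'\in(0,\sigma)$. There is then a set $S$ of $\lfloor\sigma'n\rfloor$ indices on which $w_j\ge\alpha_j\ge1-o(1)$. Hence $\rho(\Jp)\ge\{1-o(1)\}\lambda_{\max}(A_{SS})$.

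We bound this eigenvalue for all $S$ at once. For small $t>0$, let $f(y)=\min\{1,(y-1-\sqrt{\sigma'}+t)_+\}$. For a fixed $S$, let $\Xi_S$ be the sum of $f$ over the singular values of $X_S/\sqrt n$. Their empirical law converges to a law with support $[1-\sqrt{\sigma'},1+\sqrt{\sigma'}]$ \citep{mp}, so $\mathbb E\,\Xi_S\ge cn$.

The vector of singular values is $1$-Lipschitz in the Frobenius norm, so $\Xi_S$ is a $1$-Lipschitz function of $X_S$. Gaussian concentration gives $\mathbb P(\Xi_S=0)\le e^{-cn^2}$. By a union bound over at most $2^p$ sets, with high probability every $S$ has
\[
\lambda_{\max}(A_{SS})\ge(1+\sqrt{\sigma'}-t)^2-1-o(1).
\]
Taking $\sigma'$ near $\sigma$ and $t$ small proves the lower bound.

For the upper bound, apply Lemma \ref{lem:real} with $T=\emptyset$, $S=\{1,\dots,\lceil\sigma n\rceil+1\}$ and $R$ large. Then $\hat s\ge\sigma n$, and \eqref{eq:ds} gives $\rho(\Jp)\le\|A_{SS}\|+o(1)\le\sigma+2\sqrt\sigma+o(1)$. \qed

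\section{Auxiliary results}

\begin{lemma}\label{lem:scalar}
Let $\ell_j\ge2$ and $z=\logit\alpha_j$. Then $b_j\le2\ell_j+1$ and $\chi_j\le C\ell_je^{-|z|/2}$. The maximum $\bar w_j$ of $w_j$ is attained at some $\bar x_j$, and $\ell_j/2\le\bar w_j\le\ell_j/2+2$. Moreover,
\[
-1\le\psi_j(0)<0,\qquad\psi_j(0)\le\psi_j\le\ell_j,\qquad|\psi_j'|=|x_j-m_j|\le(2\ell_j+1)^{1/2},
\]
and $\psi_j''=w_j^{-1}-1$ tends to zero at infinity.
\end{lemma}

\begin{proof}
The upper bounds on $b_j$, $\chi_j$ and $w_j$ follow from $x_j^2=2(\ell_j+z)$, $z(1-\alpha_j)\le1/2$ and $\alpha_j(1-\alpha_j)\le\min(1/4,e^{-|z|})$. We have $w_j=(1+\ell_j)/2>1$ at $z=0$, and $w_j\to1$ as $|x_j|\to\infty$, so the maximum is attained. The bounds on $\psi_j$ follow from \eqref{eq:psi} and $\psi_j(0)=-\log(1+e^{-\ell_j})$. Finally, $(x_j-m_j)^2=x_j^2(1-\alpha_j)^2\le b_j$.
\end{proof}

\begin{lemma}\label{lem:design}
Let $\Delta_k=\{(k/n)\log(e+n/k)\}^{1/2}$, which increases in $k$. Under Assumption \ref{ass}, the following hold with high probability.
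\begin{enumerate}
\item[(a)] Uniformly in $j$, $a_j/n=1+o(1)$ and $\ell_j=\ell+o(1)$.
\item[(b)] For all $k\ge1$ and all $|S|,|T|\le k$, $\|L_{ST}\|+\|A_{ST}\|\le C\Delta_k$. In particular, $\|L\|+\|M\|\le C$.
\item[(c)] If $\gamma<1$, then $M\succeq U^\T U\succeq\kappa I$ for a constant $\kappa\in(0,1)$.
\item[(d)] There is a constant $C_2\ge\gamma$ such that, for all $j\ne j'$ and $t\in[n^{-1/4},1]$,
\[
\#\{l:nA_{jl}^2\le t^2\}\le C_2nt,\qquad\#\{l:n(A_{jl}^2+A_{j'l}^2)\le t^2\}\le C_2nt^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For $k\le n$, the singular values of an $n\times k$ standard Gaussian matrix lie in
\begin{equation}\label{eq:ds}
[\sqrt n-\sqrt k-t,\ \sqrt n+\sqrt k+t]\quad\text{with probability at least }1-2e^{-t^2/2}
\end{equation}
\citep{ds}. This gives (a), by a union bound over the columns, and (c).

For (b) we may assume $k\le p$. The Hanson--Wright inequality states that a centred quadratic form with matrix $G$ in independent standard Gaussian variables exceeds $C(\|G\|_F\sqrt t+\|G\|t)$ in modulus with probability at most $2e^{-t}$ \citep{rv}. For unit vectors $y,y'$, the sum $\sum_{i>j}y_iy_j'X_i^\T X_j$ is such a form, with $\|G\|_F\le\sqrt n$ and $\|G\|\le1$.

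Take $1/4$-nets on all pairs of supports of size $k$. This gives at most $(9ep/k)^{2k}$ pairs $(y,y')$. Choose $t=C'k\log(e+n/k)$ with $C'$ large, and note that $t=O(n)$. The total failure probability is at most $2\sum_k(e+n/k)^{-k}\to0$. Rescaling by (a) proves the bound for $L$, and hence for $A$.

For (d), parts (a) and (b) show that every pair $X_j/\sqrt n$, $X_{j'}/\sqrt n$ has Gram matrix at least $I/2$. Condition on two columns with this property. For $l\ne j,j'$, the vectors $(X_j^\T X_l,X_{j'}^\T X_l)/\sqrt n$ are independent, with bounded joint and marginal densities. The numbers falling in a strip of half-width $2t$ and in a disc of radius $2t$ are binomial, with means at most $Cnt$ and $Cnt^2$. Each exceeds twice this bound with probability at most $e^{-c\sqrt n}$. A union bound over $j$, $j'$ and dyadic $t$, together with (a), finishes the proof.
\end{proof}

\begin{lemma}\label{lem:real}
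Let $\gamma<1$. There is a constant $C_3$ such that the following holds on the event of Lemma \ref{lem:design}, for large $n$. Let $T,S$ be disjoint, with $|T|=k$ and $|S|=s$. Suppose that $T=\emptyset$, or that
\begin{equation}\label{eq:real}
\lmin\bigl\{\diag(\bar w_j^{-1})_{j\in T}+A_{TT}-A_{TS}M_{SS}^{-1}A_{ST}\bigr\}>C_3\bigl(e^{-\ell/2}+\Delta_k^2+\Delta_{k+s}^2\|A_{ST}\|^2\bigr).
\end{equation}
Define $x_j=\bar x_j$ on $T$, $x_j=R$ on $S$, and $x_j=0$ on the remaining set $O$. For all large $R$, there is a response for which $x$ is the unique variational optimum.
\end{lemma}

\begin{proof}
Since $U$ has full column rank, we can choose $Y$ with $h=x+Am$. Then $m$ is stationary, and
\[
\Gamma(d):=\Phi(m+d)-\Phi(m)=\tfrac12d^\T Md+\sum_j\mathcal B_j,
\]
where $\mathcal B_j=\psi_j(m_j+d_j)-\psi_j(m_j)-\psi_j'(m_j)d_j$. Suppose that $\Gamma(d)\le0$. We must show that $d=0$.

By Lemma \ref{lem:scalar}, $\mathcal B_j\ge-C\ell-C\sqrt\ell\,|d_j|$ for every $j$, so $\|d\|$ is bounded independently of $R$. Hence $\mathcal B_j\ge-\varepsilon_Rd_j^2$ on $S$, where $\varepsilon_R\to0$ as $R\to\infty$. Also $\mathcal B_j\ge0$ on $O$. For large $R$, these facts give
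\[
\tfrac\kappa4\|d\|^2\le-\sum_{j\in T}\mathcal B_j\le C\ell k+C\sqrt{\ell k}\,\|d\| .
\]
Thus $\|d\|^2\le C\ell k$, and $d_T=0$ implies $d=0$. This settles the case $T=\emptyset$.

Otherwise, let $\bar d$ equal $d_T$ on $T$, $-M_{SS}^{-1}A_{ST}d_T$ on $S$, and zero on $O$. Put $g=(M\bar d)_O$, so that $\|\bar d\|+\|g\|\le C\|d_T\|$. Since $(M\bar d)_S=0$ and $(d-\bar d)_T=0$,
\[
\tfrac12d^\T Md\ge\tfrac12\bar d^\T M\bar d+g^\T d_O+\tfrac\kappa2\|d_S-\bar d_S\|^2+\tfrac\kappa2\|d_O\|^2 .
\]
We bound the contributions of $T$, $S$ and $O$ to $\Gamma(d)$ in turn. Let $\Lambda$ be the left side of \eqref{eq:real}. On $T$ we have $\mathcal B_j\ge\frac12(\bar w_j^{-1}-1)d_j^2$, so
\[
\tfrac12\bar d^\T M\bar d+\sum_{j\in T}\mathcal B_j\ge\tfrac12\Lambda\|d_T\|^2 .
\]
On $S$, for large $R$,
\[
\tfrac\kappa2\|d_S-\bar d_S\|^2-\varepsilon_R\|d_S\|^2\ge-C\varepsilon_R\|d_T\|^2 .
\]
On $O$ we use $\mathcal B_j\ge\kappa\mathcal B_j$, conjugacy, and the monotonicity of $\alpha_j(t)$ in $|t|$:
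\begin{align*}
g_jd_j+\tfrac\kappa2d_j^2+\mathcal B_j&\ge g_jd_j+\kappa\{\phi_j^*(d_j)-\phi_j^*(0)\}\\
&\ge-\kappa\{\phi_j(g_j/\kappa)-\phi_j(0)\}\ge-\frac{g_j^2}{2\kappa}\,\alpha_j(g_j/\kappa).
\end{align*}

Let $V=\{j\in O:g_j^2>\kappa^2\ell_j\}$. Outside $V$ we have $\alpha_j(g_j/\kappa)\le e^{-\ell_j/2}$. Since $\|g\|^2\le C\ell k$, we also have $|V|\le Ck$. Lemma \ref{lem:design}(b) then gives
\[
\|g_V\|=\|(A_{VT}-A_{VS}M_{SS}^{-1}A_{ST})d_T\|\le C(\Delta_k+\Delta_{k+s}\|A_{ST}\|)\|d_T\| .
\]
Adding the three contributions yields, for a suitable $C_3$,
\[
0\ge2\Gamma(d)\ge\bigl\{\Lambda-C_3(e^{-\ell/2}+\Delta_k^2+\Delta_{k+s}^2\|A_{ST}\|^2)-C\varepsilon_R\bigr\}\|d_T\|^2 .
\]
By \eqref{eq:real}, the factor in braces is positive for large $R$. Hence $d_T=0$, and so $d=0$.
\end{proof}

\end{document}
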